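# RATE-OPTIMAL ADAPTIVE GOOD SELECTION: THE DEPTH OF THE GOOD SET AND THE PRICE OF BATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how quickly an adaptive ranking-and-selection procedure can drive the probability of good selection to one when the output distributions of many systems fill out a compact, possibly nonparametric, set. With $k$ systems and $r$ sampling stages, the optimal large-deviations rate is asymptotic to $d^2/[2r^2(k^{1/(2r)}-k^{-1/(2r)})^2]$ as $k$ and $r$ grow in any manner. Here $d$ is the largest Fisher–Rao distance, measured inside that set, from one of its members to its bad members. A single distribution-free procedure attains this rate. No procedure can guarantee more, even if it is given a description of the systems that is correct for all but a vanishing fraction of them. The optimal procedure may discard the best systems after one stage, and procedures that use only sample means can lose an arbitrarily large factor.

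## 1 INTRODUCTION

We consider a ranking-and-selection (R&S) problem in which $n$ simulation replications are spent on $k$ systems in order to select one whose mean is within $\delta$ of the best. Performance is measured by the large-deviations rate (LDR) at which the probability of good selection (PGS) approaches one. Kim and Eckman (2024) find the optimal static allocation for known normal output distributions. They show that it can give a zero sampling ratio even to the best system, and that a batched plug-in version can be inconsistent. They leave open how to design adaptive procedures for this goal and whether selection should use variance information.

We answer these questions for large problems in which the systems fill out a set $\Theta$ of output distributions, as happens when designs are taken from a fine grid or drawn at random. We identify the optimal LDR, including its constant, for any growing number of stages. The rate is governed by the *depth* of a system, which is the length of the shortest curve in $\Theta$ from its output distribution to a bad one. An optimal procedure estimates depths from a pilot stage and then eliminates systems by depth. The formula also gives the price of batching. For example, $\log_2k$ stages achieve 96% of the fully sequential rate, and $\log_{10}k$ stages achieve 65%.

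For the probability of correct selection, the known answers are largely negative. No procedure matches the static benchmark of Glynn and Juneja (2004) on every instance (Degenne 2023; Goldberger 2026), and converging to its allocation can force the LDR to be zero (Li and Wan 2026). Khair and Komiyama (2026) obtain an asymptotically minimax elimination schedule for normal outputs with a common variance, and Barrier et al. (2023) give nonparametric bounds. For good selection, Zhao et al. (2023) analyze sequential halving up to logarithmic factors. Their bound already shows that the LDR need only decay polylogarithmically in $k$ when good systems are plentiful. Limited numbers of stages have been studied under fixed confidence by Agarwal et al. (2017) and Tuynman and Degenne (2025).

The closest work is that of Gong and Sellke (2023), which builds on Grossman and Moshkovitz (2020). For fully sequential sampling of infinitely many Bernoulli arms, they show that the optimal worst-case failure probability is $\exp\{-(1+o(1))d_F^2n/(2\log^2n)\}$, where $d_F$ is the Fisher distance between two threshold means. We borrow their idea of letting an arm drift at constant Fisher speed in the logarithm of its sample size. In their one-parameter problem, the target of the search and the route of the drift are fixed in advance. Here both depend on an unknown set of distributions and must be learned. The depth characterization, its distribution-free attainment, and the dependence on the number of stages are the contributions of this paper. Our procedure also uses elimination by rank (Audibert et al. 2010; Karnin et al. 2013) and neighborhood-graph distances (Tenenbaum et al. 2000).

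Section 2 states the main result and applies it to normal outputs. Section 3 proves that no procedure does better. Section 4 presents and analyzes the optimal procedure, and Section 5 concludes.

## 2 LARGE-DEVIATIONS ANALYSIS FOR ADAPTIVE GOOD SELECTION

### 2.1 Static Allocations

A configuration $\mathbf P=(P_1,\dots,P_k)$ lists the output distributions, and all replications are independent. Let $\mu(P)$ denote the mean of $P$. System $i$ is *good* if $\mu(P_i)\le\min_j\mu(P_j)+\delta$ and *bad* otherwise. For each budget $n$, a procedure $\pi$ takes $N_i$ replications from System $i$, with $\sum_iN_i\le n$, and selects System $\mathscr D_n$. Writing $\mathrm{PGS}_n$ for the probability that $\mathscr D_n$ is good, define

$$\mathrm{LDR}(\pi,\mathbf P)=\liminf_{n\to\infty}-\frac1n\log(1-\mathrm{PGS}_n).$$

Suppose that $P_i=N(\mu_i,\sigma_i^2)$ with $\mu_1\le\dots\le\mu_k$ and that $\ell<k$ systems are good. Kim and Eckman (2024) show that sampling in fixed proportions $\boldsymbol\alpha$ and selecting the smallest sample mean has LDR

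$$\min_{j>\ell}\ \min_{x\in[\mu_1,\mu_j]}\Big\{\frac{\alpha_j(x-\mu_j)^2}{2\sigma_j^2}+\sum_{i<j}\frac{\alpha_i[(x-\mu_i)^+]^2}{2\sigma_i^2}\Big\}.$$

Some bad system has $\alpha_j\le1/(k-\ell)$. Taking $x=\mu_1$ shows that the optimal static LDR is $O(1/k)$ when the parameters lie in a compact set and a fixed fraction of the systems is bad.

### 2.2 Multi-Stage Procedures

An *$r$-stage procedure* samples in at most $r$ batches. The size and composition of each batch, and the final selection, may depend arbitrarily on earlier outputs and on auxiliary randomness. The value $r=\infty$ denotes fully sequential sampling.

For distributions with densities $p$ and $p'$ relative to a common measure, let $\rho(P,P')=2\|\sqrt p-\sqrt{p'}\|_2$. In a smooth parametric family, the $\rho$-length of a curve is its Fisher–Rao length. The Kullback–Leibler divergence satisfies $\mathrm{KL}\ge\rho^2/4$, and neither $\mathrm{KL}$ nor $\rho$ increases under a Markov kernel.

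**Assumption 1** The set $\Theta$ is a $\rho$-compact set of distributions on $\mathbb R$ with uniformly bounded second moments. On $\Theta\times\Theta$, $\mathrm{KL}$ is bounded and, for every $\eta>0$, satisfies $\mathrm{KL}\le(1+\eta)\rho^2/2$ whenever $\rho$ is sufficiently small.

This covers compact parameter sets in the normal, gamma, Poisson, and multinomial families. It also covers heavy-tailed families such as location-scale Student $t$ with more than two degrees of freedom. By the Cauchy–Schwarz inequality, $\mu$ is Lipschitz on $\Theta$. Moreover, there are constants $C$ and $C_\eta$ such that, on $\Theta\times\Theta$,

$$\mathrm{KL}\le C\rho^2\qquad\text{and}\qquad \mathrm{KL}\le\tfrac{1+\eta}2\rho^2+C_\eta\rho^3.\tag{1}$$

**Assumption 2** There are constants $\kappa,b>0$ such that, for all large $k$, the configuration $\mathbf P^k\in\Theta^k$ has at least $\kappa\zeta^bk$ systems in every ball that is centered in $\Theta$ and has radius $\zeta\in[(\log k)^{-2},1]$.

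Regular grids on parameter rectangles in the families above satisfy Assumption 2. By a Chernoff bound, so do almost all sequences of independent draws from a measure on $\Theta$ that gives each such ball mass at least a constant times $\zeta^b$.

Let $\mu_*=\min_{P\in\Theta}\mu(P)$. The *depth* of $P\in\Theta$ is

$$d_\delta(P)=\inf\{L:\text{some 1-Lipschitz }\gamma:[0,L]\to\Theta\text{ has }\gamma(0)=P\text{ and }\mu(\gamma(L))\ge\mu_*+\delta\},$$

with $\inf\emptyset=\infty$. Let $d(\delta)=\sup_{P\in\Theta}d_\delta(P)$. This function is positive and nondecreasing, so it is right-continuous at all but countably many $\delta$.

Define $\Lambda_r(G)=2r\sinh(G/(2r))$ and $\Lambda_\infty(G)=G$, and set

$$\Lambda=\Lambda_r(\log k),\qquad\omega=\min\{r,\log k\}.$$

Unless $n$ is mentioned, limits are taken as $\omega\to\infty$, and "eventually" means for all sufficiently large $\omega$. The derivative of $\log\Lambda_r(G)$ is at most $1/(2r)+1/G$. Therefore

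$$\Lambda_r(G)\sim\Lambda\quad\text{whenever}\quad G=\log k+o(\omega).\tag{2}$$

A procedure that knows $\mathbf P^k$ exactly need not simulate, so some uncertainty must remain. Let $\mathscr N$ be the set of configurations in $\Theta^k$ that differ from $\mathbf P^k$ in at most $k/\omega$ systems.

**Theorem 1** Suppose Assumptions 1 and 2 hold and $d$ is finite and right-continuous at $\delta$.

(i) Over all $r$-stage procedures, including those that know $\Theta$ and $\mathbf P^k$,

$$\sup_\pi\inf_{\mathbf P\in\mathscr N}\mathrm{LDR}(\pi,\mathbf P)\sim\frac{d(\delta)^2}{2\Lambda^2}=\begin{cases}\dfrac{d(\delta)^2}{2r^2\big(k^{1/(2r)}-k^{-1/(2r)}\big)^2},&r<\infty,\\[3mm] \dfrac{d(\delta)^2}{2\log^2k},&r=\infty.\end{cases}$$

(ii) Algorithm 1, whose only inputs are $k$, $r$, $n$, and $\delta$, attains this rate.

(iii) If $r/\log k$ is bounded away from zero, then (i) and (ii) also hold with $\mathscr N$ replaced by the set of relabelings of $\mathbf P^k$.

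Part (iii) makes the result instance-specific: for procedures that treat labels symmetrically, the bound applies at $\mathbf P^k$ itself. With $z=k^{1/r}$, the efficiency of $r$ stages relative to fully sequential sampling is $z(\log z)^2/(z-1)^2$. This equals $0.961$, $0.905$, and $0.655$ for $z=2$, $3$, and $10$, respectively.

### 2.3 Two Normal Examples

For normal outputs, the length element is $\sqrt{\mathrm d\mu^2+2\,\mathrm d\sigma^2}/\sigma$.

*Two variance levels.* Let $\delta=1$, fix $\sigma\in(0,1/2)$, and take

$$\Theta=\{N(\mu,1):0\le\mu\le2\}\cup\{N(\mu,\sigma^2):\tfrac12\le\mu\le2\}.\tag{3}$$

A curve cannot pass between the two segments. The depth of a good system is therefore its distance to the bad boundary in units of its own standard deviation. This is the counterpart of the ratio $(\mu_{\ell+1}-\mu_i)/\sigma_i$ in Proposition 5 of Kim and Eckman (2024). We obtain $d(1)=1/(2\sigma)$, although the best systems have depth at most one.

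**Proposition 2** Let $\Theta$ be given by (3), let Assumption 2 hold, and let $r<\infty$. Suppose an $r$-stage procedure uses the outputs only through each system's sample mean in each stage. Then its worst-case LDR over $\mathscr N$ is at most $4\sigma^2+o(1)$ times the optimal value.

Since $\sigma$ is arbitrary, variance information can be worth an arbitrarily large factor. The proof is in Section 3.2.

*A continuum of variances.* Let $\Theta$ correspond to $[0,\bar\mu]\times[\sigma_-,\sigma_+]$, where $\bar\mu>\delta$ and $\sigma_+^2>\sigma_-^2+\delta^2/2$. The metric is hyperbolic. The shortest route from $(0,\sigma_-)$ to the line $\mu=\delta$ follows the ellipse $(\mu-\delta)^2+2\sigma^2=\delta^2+2\sigma_-^2$ and stays in $\Theta$. From any other good point $(\mu_0,\sigma_0)$, we can shift this route by $\mu_0$, replace $\sigma$ by $\max\{\sigma,\sigma_0\}$, and stop at $\mu=\delta$, without lengthening it. Hence

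$$d(\delta)=\sqrt2\,\operatorname{arsinh}\!\big(\delta/(\sqrt2\,\sigma_-)\big).$$

The depth now grows only logarithmically in $\delta/\sigma_-$, because the intermediate variances provide a shortcut to the bad systems.

## 3 WHY CAN NO PROCEDURE CONVERGE FASTER?

We run the procedure on artificial outputs under which a system deteriorates as it is sampled. We then find a fixed configuration that explains these outputs cheaply and makes the selected system bad.

### 3.1 An Upper Bound on the LDR

**Lemma 3** Fix $k$, a procedure $\pi$, and a finite set $F\subset\Theta$. For each large $n$, run $\pi$ with the $t$th output of System $i$ drawn from some $Q_{i,t}\in F$ that is determined by the past, including the current batch allocation. Suppose the complete history always determines a configuration $\mathbf P'\in F^k$ under which $\mathscr D_n$ is bad and whose *cost* satisfies

$$\sum_{i=1}^k\sum_{t=1}^{N_i}\mathrm{KL}(Q_{i,t}\|P_i')\le nc.$$

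Then $\mathrm{LDR}(\pi,\mathbf P')\le c$ for one of the configurations that can arise.

*Proof.* Generate the outputs from independent streams indexed by $(i,Q)\in\{1,\dots,k\}\times F$. For each stream and each $P'\in F$, the variables $\log(\mathrm dQ/\mathrm dP')$ are integrable with mean $\mathrm{KL}(Q\|P')$. By the strong law, their first $n$ centered partial sums are uniformly $o(n)$ as $n\to\infty$. There are finitely many such triples $(i,Q,P')$.

Hence, with probability at least $1/2$, the log-likelihood ratio of the artificial history against the resulting $\mathbf P'$ is at most $nc+o(n)$. Some fixed $\mathbf P'$ arises on this event with probability at least $|F|^{-k}/2$. Under that configuration, $1-\mathrm{PGS}_n\ge|F|^{-k}e^{-nc-o(n)}/2$. One configuration serves for infinitely many $n$. ∎

**Theorem 4** Suppose Assumptions 1 and 2 hold, $\delta'>\delta$, and $d(\delta')<d'<\infty$. Every $r$-stage procedure has $\mathrm{LDR}(\pi,\mathbf P')\le(1+o(1))d'^2/(2\Lambda^2)$ for some $\mathbf P'\in\mathscr N$, where the $o(1)$ term does not depend on $\pi$.

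*Proof.* **Step 1: the drift.** Set

$$G=\log\frac k{2\omega^2},\quad a=\frac{d'}{\Lambda_r(G)},\quad x^*=\frac Gr,\quad B=\cosh\frac{x^*}2,\quad x_0=x^*-2\tanh\frac{x^*}2,$$

and let $f(x)=aB(x-x_0)^+$. When $r=\infty$, we have $x^*=x_0=0$ and read $rx_0$ as zero. By (2), $a\sim d'/\Lambda$. Also,

$$x_0\ge0,\qquad a\le aB=O(1/\omega),\qquad B^2e^{-x_0}\le e^2.\tag{4}$$

The line $B(x-x_0)$ is tangent at $x^*$ to $2\sinh(x/2)$, which is convex on $[0,\infty)$. Hence

$$f(x)\le2a\sinh(x/2)\quad\text{for }x\ge0.\tag{5}$$

If at most $r$ nonnegative numbers $x_s$ have sum at least $G$, then

$$\sum_sf(x_s)\ge aB(G-rx_0)=d'.\tag{6}$$

**Step 2: the artificial outputs.** For each $i$, choose a 1-Lipschitz curve $\gamma_i:[0,\infty)\to\Theta$ that starts at $P_i^k$, is constant on $[d',\infty)$, and has $\mu(\gamma_i(d'))\ge\mu_*+\delta'$. An output *at position* $y$ is drawn from $Q_i(y)=\gamma_i(a^2\lceil y/a^2\rceil)$. Only finitely many distributions occur, and

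$$\rho(Q_i(y),Q_i(y'))\le|y-y'|+a^2.\tag{7}$$

Let $n_0=\lfloor2\omega n/k\rfloor$, and call System $i$ *heavy* if $N_i>n_0$. There are fewer than $k/(2\omega)$ heavy systems.

If a system receives more than $n_0$ replications in the first stage, all of its outputs are at position $d'$. For any other system, the first $n_0$ outputs are at position zero. Its later outputs form at most $r-1$ blocks, one per stage. Suppose a block raises its count from $N\ge n_0$ to $N'=Ne^x$, and let $\bar y$ be the average of its previous positions. Every output in this block is placed at

$$y=\bar y+\frac{f(x)}{1-e^{-x}}.$$

The average position then rises by exactly $f(x)$.

Let $\bar y_i$ be the final average position of System $i$, taken as zero if $N_i=0$. Define $P_i'=Q_i(\bar y_i)$ for $i\ne\mathscr D_n$ and $P_i'=\gamma_i(d')$ for $i=\mathscr D_n$. Only the heavy systems and $\mathscr D_n$ are changed, so eventually $\mathbf P'\in\mathscr N$. By Assumption 2, eventually some unchanged system has mean below $\mu_*+\delta'-\delta$. Thus $\mathscr D_n$ is bad under $\mathbf P'$.

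**Step 3: the cost of the drift.** Consider a heavy System $i$ with positions $y_1,\dots,y_{N_i}$. By (5), a block increases the sum of squared deviations from the average position by

$$\frac{Nf(x)^2}{1-e^{-x}}=(N'-N)\frac{f(x)^2}{4\sinh^2(x/2)}\le a^2(N'-N).$$

Therefore

$$\sum_t(y_t-\bar y_i)^2\le a^2N_i.\tag{8}$$

Next, let $\bar y'$ be the average position just after the block containing output $t$. Then $y_t-\bar y'=f(x)/(e^x-1)\in[0,a]$. Since $f$ is nondecreasing and superadditive, $\bar y_i-\bar y'\in[0,f(\log(N_i/t))]$. Consequently,

$$|y_t-\bar y_i|\le\max\{a,f(\log(N_i/t))\}.$$

This also holds for the first $n_0$ outputs, with $\bar y'=0$, and trivially for systems placed at $d'$. Comparing the sum with an integral and using (4) gives

$$\sum_t|y_t-\bar y_i|^3\le N_i\big(a^3+6(aB)^3e^{-x_0}\big)=O(a^2N_i/\omega).\tag{9}$$

Combining (1) with (7)–(9), and then letting $\eta\downarrow0$, yields

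$$\sum_t\mathrm{KL}\big(Q_i(y_t)\|Q_i(\bar y_i)\big)\le(1+o(1))\,a^2N_i/2,\tag{10}$$

uniformly over histories. For a system that is not heavy, the left side is zero.

**Step 4: the selected system.** Let $i=\mathscr D_n$. If $\bar y_i\ge d'$, then $P_i'=Q_i(\bar y_i)$ and (10) applies.

Otherwise, let $N=\max\{N_i,n_0\}$. Since $\log(n/(\omega n_0))\ge G$, inequality (6) forces $N<n/\omega$. Adding $x=\log(n/(\omega N))$ as one more term in (6), and then using (5), gives

$$d'-\bar y_i\le f(x)\le a\sqrt{n/(\omega N)}.$$

By (7), (8), and the first bound in (1), this system costs $O(a^2n/\omega)$.

The total cost is thus at most $(1+o(1))a^2n/2$, and Lemma 3 completes the proof. ∎

Letting $\delta'\downarrow\delta$ and $d'\downarrow d(\delta)$ gives the upper bound in Theorem 1(i).

### 3.2 Relabelings and Sample-Mean Procedures

*Proof of the upper bound in Theorem 1(iii).* Here $\omega$ and $1/a$ are both of order $\log k$. Let $\zeta=(\log k)^{-2}$ and $M=\kappa\zeta^bk$. Repeat the preceding construction with

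$$n_0=\lfloor n(\log k)^3/M\rfloor,\qquad G=\log\frac{M}{\omega(\log k)^3}.$$

Relation (2) still applies, and fewer than $M/(\log k)^3$ systems are heavy.

Each $\zeta$-ball contains at least $M$ systems, of which fewer than $M/2$ receive more than $2n/M$ replications. We can therefore match each heavy or selected System $i$ with a distinct System $j$, neither heavy nor selected, such that $\rho(P_j^k,P_i')\le\zeta$ and $N_j\le2n/M$. In place of $\mathbf P'$, use the relabeling of $\mathbf P^k$ that exchanges each matched pair.

The selected system is still bad. The additional distance $\zeta=O(a^2)$ affects neither (10) nor Step 4. The partners cost $O(n/(\log k)^3)=o(a^2n)$ in total. Lemma 3 gives the claim. ∎

*Proof of Proposition 2.* Let $\mu_i=\mu(P_i^k)$ and fix $d'\in(1,2)$. Use the construction of Theorem 4 with the curves $\gamma_i(y)=N(\min\{\mu_i+y,\mu_i+d',2\},1)$, so that all artificial outputs have unit variance. For systems that are neither heavy nor selected, set $P_i'=P_i^k$. Then $\mathbf P'\in\mathscr N$ and $\mathscr D_n$ is bad.

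Apply the change of measure in Lemma 3 only to the stage means, of which there are at most $kr$. A stage mean of $N$ outputs has the form $x+Z/\sqrt N$, with $Z$ standard normal.

- For a heavy or selected system, its log-likelihood ratio is $N(x-\mu(P_i'))^2/2+O_p(\sqrt n)$ as $n\to\infty$. By convexity, the first term is at most the cost of those $N$ outputs.
- For any other system, $x=\mu_i$ and only the variance can be wrong. The log-likelihood ratio is then zero or $\log\sigma+(\sigma^{-2}-1)Z^2/2$, which is $O_p(1)$.

The worst-case LDR is therefore at most $(1+o(1))d'^2/(2\Lambda^2)$. Let $d'\downarrow1$ and compare with Theorem 1, where $d(1)^2=1/(4\sigma^2)$. ∎

## 4 DESIGNING A RATE-OPTIMAL ADAPTIVE PROCEDURE

The procedure has three ingredients: a schedule, a histogram, and a score. They use the parameters

$$R=\min\{r,\lceil(\log k)^{5/4}\rceil\},\quad m=\lceil\sqrt{\log R}\,\rceil,\quad\varepsilon=m^{-3},\quad\tau=e^{-m},\quad q=(\tau k)^{-1/R}.$$

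We take $\omega$ large enough that $m\ge10$ and $\tau k>1$.

*Schedule.* Let $H=1/\tau+R(1-q)+2$. A system that takes part in stages $0,\dots,s$ receives the fraction $T_s=q^{R-s}/H$ of the budget in total. The increments are $t_0=T_0$ and $t_s=(1-q)T_s$. All systems take part in stage 0, which we call the pilot. For $1\le s\le R$, the number of survivors is $k_s=\lceil q^{s-R}\rceil$. The schedule is feasible because

$$kT_0+\sum_{s=1}^{R-1}k_st_s\le\frac{1/\tau+R(1-q)+1}H=1-\frac1H.$$

Since $\log k\ge(R-1)^{4/5}$, we have $1-q\ge cR^{-1/5}$ for a constant $c>0$. Both $m$ and $1/\tau$ are $R^{o(1)}$, so

$$\frac{\varepsilon^2R(1-q)^3}{m}\to\infty\qquad\text{and}\qquad H\sim R(1-q).\tag{11}$$

It follows that

$$W:=\frac{RH(1-q)}q\sim\Lambda_R(\log(\tau k))^2\sim\Lambda^2.\tag{12}$$

The last step uses (2) if $R=r$. If $R<r$, both sides are asymptotic to $\log^2k$.

*Histogram.* Partition $\mathbb R$ into $J=2m^2+2$ cells: two tails, and intervals of length $1/m$ covering $[-m,m)$. Define a probability vector $h(P)$ by

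$$h(P)_j=(1-m^{-2})P(\text{cell }j)+m^{-2}/J.$$

The map $h$ is a Markov kernel. For a probability vector $p$, let $\hat\mu(p)=\sum_jv_jp_j$, where $v_j$ is the point nearest zero in the closure of cell $j$.

*Score.* Call a pilot histogram an *anchor* if at least $\tau k$ systems have pilot histograms within distance $4\varepsilon$ of it. *Flag* an anchor $w$ if

$$\hat\mu(w)\ge\min_{\text{anchors }w'}\hat\mu(w')+\delta-m^{-1/2}.$$

Join anchors at distance at most $2/m$ by an edge whose length is that distance. Let $g(w)$ be the smaller of $m$ and the graph distance from $w$ to the flagged anchors. The score of a probability vector $p$ is

$$\phi(p)=\min\{g(w)+(1+1/m)\rho(p,w):\ w\text{ is an anchor and }\rho(p,w)\le1/m\},\tag{13}$$

with $\phi(p)=0$ if there is no such anchor. Note that $0\le\phi\le m+2$.

---

**Algorithm 1** Elimination by Estimated Depth

1. **Initialization:** set $S_0=\{1,\dots,k\}$.
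2. **for** $s=0,1,\dots,R-1$ **do**
3. &emsp;Take $\lfloor nt_s\rfloor$ replications from each System $i\in S_s$. Let $x_{i,s}$ be the image under $h$ of their empirical distribution, and set $\hat p_{i,s}=\sum_{j\le s}t_jx_{i,j}/T_s$.
4. &emsp;If $s=0$, construct $\phi$ from the pilot histograms $\hat p_{1,0},\dots,\hat p_{k,0}$.
5. &emsp;Let $S_{s+1}$ contain the $k_{s+1}$ members of $S_s$ with the largest $\phi(\hat p_{i,s})$, breaking ties by index.
6. **end for**
7. **return** the single member of $S_R$.

---

Throughout this section, Assumptions 1 and 2 hold, $\mathbf P$ is any member of $\mathscr N$ or any relabeling of $\mathbf P^k$, and $p_i=h(P_i)$. All estimates are uniform in $\mathbf P$ and $n$.

### 4.1 Accuracy of the Score

We first record two properties of the histogram. The second-moment bound gives $\hat\mu(h(P))=\mu(P)+O(1/m)$ on $\Theta$. Also, $|\hat\mu(p)-\hat\mu(p')|\le m\|p-p'\|_1\le m\rho(p,p')$. Hence

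$$\hat\mu(p)=\mu(P)+O(1/m)\quad\text{if }P\in\Theta\text{ and }\rho(p,h(P))\le5\varepsilon.\tag{14}$$

The second property is

$$\sup_{P,P'\in\Theta}\big|\rho(h(P),h(P'))-\rho(P,P')\big|\to0.\tag{15}$$

To see this, fix $P$ and $P'$ and let $\lambda=(P+P')/2$. The cellwise $\lambda$-averages of a function in $L^1(\lambda)$ converge to it in $L^1(\lambda)$, as follows by approximating it with continuous functions of compact support. Applying this to the two densities gives pointwise convergence in (15), since the mixing weight $m^{-2}$ vanishes. The convergence is uniform because $\Theta$ is compact and $h$ is a contraction.

Call the pilot *accurate* if fewer than $\tau k$ systems have $\rho(\hat p_{i,0},p_i)>\varepsilon$.

**Lemma 5** Fix $P^\circ\in\Theta$ and a finite $d''<d_\delta(P^\circ)$. Eventually, every accurate pilot has the following properties.

(a) If $p$ and $p'$ are within $\varepsilon$ of $h(P)$ for some $P\in\Theta$, then $|\phi(p)-\phi(p')|\le(1+1/m)\rho(p,p')$.

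(b) If, in addition, $\mu(P)\ge\mu_*+\delta$, then $\phi(p)\le6\varepsilon$.

(c) Every $i\in S_1$ has $\phi(\hat p_{i,0})\ge d''$.

*Proof.* Each anchor is within $4\varepsilon$ of some $\hat p_{i,0}$ with $\rho(\hat p_{i,0},p_i)\le\varepsilon$, so it is within $5\varepsilon$ of $h(\Theta)$. Conversely, for each $P\in\Theta$, at least $(\kappa\varepsilon^b-1/\omega)k\ge3\tau k$ systems have distributions within $\varepsilon$ of $P$. At least $2\tau k$ pilot histograms are therefore within $2\varepsilon$ of $h(P)$, and all of these are anchors. By (14), the minimum of $\hat\mu$ over the anchors is $\mu_*+O(1/m)$.

(a) Let $w_0$ be an anchor within $2\varepsilon$ of $h(P)$, and let $w$ attain the minimum in (13) for $p$. Then $\rho(w,w_0)\le\rho(p,w)+3\varepsilon\le2/m$, so these anchors are adjacent. Thus

$$g(w)+(1+1/m)\rho(p,w)\le g(w_0)+6\varepsilon\le g(w)+\rho(p,w)+9\varepsilon.$$

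It follows that $\rho(p,w)\le9/m^2$ and hence $\rho(p',w)\le1/m$. Using $w$ in (13) for $p'$, and then exchanging the roles of $p$ and $p'$, proves (a).

(b) By (14), $w_0$ is eventually flagged, so $g(w_0)=0$.

(c) Since $k_1\le2\tau k$, it suffices to show that $\phi(p)\ge d''$ for all $p$ within $2\varepsilon$ of $h(P^\circ)$. Suppose this fails along a sequence with $\omega\to\infty$. Once $m>d''$, there is a graph path of length less than $d''$ that starts within $1/m+2\varepsilon$ of $h(P^\circ)$ and ends at a flagged anchor.

Associate with each vertex a member of $\Theta$ whose histogram is within $5\varepsilon$ of it. For $y\in[0,d'']$, let $\Gamma(y)$ be the member associated with the last vertex reached within path length $y$. Edges have length at most $2/m$, so (14) and (15) give

$$\rho(\Gamma(y),\Gamma(y'))\le|y-y'|+o(1),\qquad\Gamma(0)\to P^\circ,\qquad\mu(\Gamma(d''))\ge\mu_*+\delta-o(1).$$

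By compactness, a subsequence of these maps converges on a countable dense set containing both endpoints. The limit extends to a 1-Lipschitz curve in $\Theta$. This curve shows that $d_\delta(P^\circ)\le d''$, a contradiction. ∎

### 4.2 The LDR of Algorithm 1

Elimination cannot lower the average score of the surviving systems. A bad selection therefore requires sampling noise to move this average from about $d(\delta)$ to about zero.

**Theorem 6** Fix a finite $d'\in(0,d(\delta))$ and let $t_{\min}=\min_st_s$. Eventually, for all $n\ge1/t_{\min}$, Algorithm 1 satisfies

$$1-\mathrm{PGS}_n\le(n+1)^{JkR}\exp\Big\{-\big(n-1/t_{\min}\big)\frac{d'^2}{2W}\Big\}.\tag{16}$$

*Proof.* Choose $P^\circ\in\Theta$ and $d''$ with $d'<d''<d_\delta(P^\circ)$. Define

$$I_i=\sum_{s<R:\ i\in S_s}t_s\,\mathrm{KL}(x_{i,s}\|p_i),\qquad I=\sum_iI_i.$$

Steps 1–4 show that, eventually, every run with $I\le d'^2/(2W)$ makes a good selection.

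**Step 1: decomposing $I_i$.** For $1\le s<R$ and $i\in S_s$, let

$$e_{i,s}=T_{s-1}\mathrm{KL}(\hat p_{i,s-1}\|\hat p_{i,s})+t_s\mathrm{KL}(x_{i,s}\|\hat p_{i,s})\ge0.$$

Because $\hat p_{i,s}$ is the weighted average of $\hat p_{i,s-1}$ and $x_{i,s}$,

$$T_{s-1}\mathrm{KL}(\hat p_{i,s-1}\|p_i)+t_s\mathrm{KL}(x_{i,s}\|p_i)=T_s\mathrm{KL}(\hat p_{i,s}\|p_i)+e_{i,s}.$$

Telescoping gives

$$I_i\ge\sum_se_{i,s}\qquad\text{and}\qquad I_i\ge T_s\,\mathrm{KL}(\hat p_{i,s}\|p_i)\ \text{ for each }s<R\text{ with }i\in S_s.\tag{17}$$

An inaccurate pilot would imply $I\ge\tau kT_0\varepsilon^2/4=\varepsilon^2/(4H)$. If the final histogram of the selected System $i$ were farther than $\varepsilon$ from $p_i$, then $I\ge T_{R-1}\varepsilon^2/4=q\varepsilon^2/(4H)$. In either case $WI\ge\varepsilon^2R(1-q)/4$, which diverges by (11). Eventually, neither case occurs.

**Step 2: the average score.** Let $A_s$ be the average of $\phi(\hat p_{i,s})$ over $i\in S_{s+1}$, and let $\Delta_{i,s}=\phi(\hat p_{i,s})-\phi(\hat p_{i,s-1})$. Line 5 of the algorithm implies $A_s\ge A_{s-1}+k_s^{-1}\sum_{i\in S_s}\Delta_{i,s}$. By Lemma 5(c), $A_0\ge d''$. Hence

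$$\phi(\hat p_{\mathscr D_n,R-1})=A_{R-1}\ge d''-\sum_{s=1}^{R-1}\sum_{i\in S_s}\frac{|\Delta_{i,s}|}{k_s}.\tag{18}$$

Call the pair $(i,s)$ *regular* if $\hat p_{i,s-1}$, $x_{i,s}$, and $\hat p_{i,s}$ are all within $\varepsilon$ of $p_i$.

**Step 3: regular pairs.** Every histogram coordinate is at least $1/(4m^4)$. For a regular pair, each coordinate of the three vectors is therefore $1+O(1/m)$ times the corresponding coordinate of $p_i$. Let $\|v\|_i^2=\sum_jv_j^2/p_{ij}$. For any two of the three vectors, with difference $v$, Taylor's theorem gives

$$\mathrm{KL}=(1+O(1/m))\|v\|_i^2/2,\qquad\rho=(1+O(1/m))\|v\|_i.$$

Let $u_s=1/T_{s-1}-1/T_s$. We have $x_{i,s}-\hat p_{i,s}=(T_{s-1}/t_s)(\hat p_{i,s}-\hat p_{i,s-1})$ and $T_{s-1}+T_{s-1}^2/t_s=1/u_s$. Thus

$$e_{i,s}\ge(1-o(1))\,\rho(\hat p_{i,s-1},\hat p_{i,s})^2/(2u_s).$$

Lemma 5(a) now gives $|\Delta_{i,s}|\le(1+o(1))\sqrt{2u_se_{i,s}}$.

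Since $1/k_s\le HT_s$ and $u_sT_s=(1-q)/q$, we have $\sum_su_s/k_s\le W$. By (17) and the Cauchy–Schwarz inequality, the regular pairs contribute at most

$$(1+o(1))\sqrt{2I}\,\Big(\sum_su_s/k_s\Big)^{1/2}\le(1+o(1))\,d'$$

to the sum in (18).

**Step 4: irregular pairs.** Let $s$ be the last stage at which $(i,s)$ is irregular. By (17) and the definition of $I_i$,

$$I_i\ge\min\{T_{s-1},t_s\}\,\varepsilon^2/4\ge q(1-q)T_s\,\varepsilon^2/4.$$

The irregular pairs of System $i$ therefore contribute at most

$$(m+2)H\sum_{j\le s}T_j\le\frac{(m+2)HT_s}{1-q}\le\frac{4(m+2)HI_i}{q(1-q)^2\varepsilon^2}.$$

Summing over $i$ and using $I\le d'^2/(2W)$ bounds the total by $2(m+2)d'^2/(\varepsilon^2R(1-q)^3)$, which vanishes by (11).

The selected system thus has score at least $d''-d'-o(1)$, which eventually exceeds $6\varepsilon$. By Step 1 and Lemma 5(b), its mean is less than $\mu_*+\delta$, so it is good.

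**Step 5: the probability bound.** A run is determined by its record of cell counts, and there are at most $(n+1)^{JkR}$ records. The probability that $N$ independent draws from a finite distribution $p$ have empirical distribution $x$ is at most $e^{-N\,\mathrm{KL}(x\|p)}$ (Cover and Thomas 2006, Theorem 11.1.4). Mixing both arguments with the uniform distribution does not increase $\mathrm{KL}$, and $\lfloor nt_s\rfloor\ge(n-1/t_{\min})t_s$. Each record therefore has probability at most $\exp\{-(n-1/t_{\min})I\}$. Summing over the records with $I>d'^2/(2W)$ proves (16). ∎

Let $n\to\infty$ in (16), apply (12), and let $d'\uparrow d(\delta)$. Together with Section 3, this proves Theorem 1.

**Remark 1** We have $JRW=k^{o(1)}$ and $1/t_{\min}=k^{1+o(1)}$. The bound (16) therefore already gives the stated exponent for budgets $n\ge k^{1+\eta}$, for any fixed $\eta>0$.

### 4.3 Vanishing Sampling Ratios and Consistency

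The zero-sampling-ratio property of the static problem has the following adaptive counterpart.

**Corollary 7** Fix a finite $d'<d(\delta)$. Eventually, with probability tending to one as $n\to\infty$, Algorithm 1 eliminates every System $i$ with $d_\delta(P_i)<d'$ after the pilot. Each such system has limiting sampling ratio $T_0=o(1/k)$.

*Proof.* With probability tending to one, $\rho(\hat p_{i,0},p_i)\le\varepsilon$ for all $i$. Suppose $d_\delta(P_i)<d'$, and take points spaced $1/m$ apart along a curve that shows this, together with its endpoint. Replace each point by an anchor within $2\varepsilon$ of its histogram. The result is a graph path to a flagged anchor of length at most $d'+4\varepsilon(md'+1)$. Hence $\phi(\hat p_{i,0})\le d'+o(1)$, and Lemma 5(c) with $d''>d'$ shows that $i\notin S_1$. Finally, $kT_0=1/(\tau H)\to0$. ∎

In example (3), every unit-variance system, including the best one, is discarded after the pilot.

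**Remark 2** Outside Assumption 2, Algorithm 1 may overlook an isolated outstanding system. This can be repaired with the unused fraction $1/H$ of the budget and no additional stage. Continue to simulate the system with the smallest pilot sample mean through all stages. Return it in place of $\mathscr D_n$ if its overall sample mean is smaller by more than $\delta/2$.

By the law of large numbers, $\mathrm{PGS}_n\to1$ then holds for every configuration with finite means. A switch from a good system to a bad one requires one of $k$ sample means, each based on about $nT_{R-1}$ outputs, to err by $\delta/4$. If $\Theta$ has a uniformly bounded exponential moment, this event has rate at least a constant times $T_{R-1}$. Since $WT_{R-1}=R(1-q)\to\infty$, Theorem 1(ii) is preserved.

## 5 CONCLUSION

For large problems whose systems fill out a set of output distributions, the optimal LDR of the PGS is determined by the depth of the good set and the number of sampling stages. A distribution-free plug-in procedure attains it. For normal outputs, the fully sequential rate exceeds that of the optimal static allocation by a factor of order at least $k/\log^2k$. Attaining it can require abandoning both the best system and the sample mean.

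Several questions remain. The tuning of Algorithm 1 was chosen for generality, and our error terms vanish slowly in $k$ and $r$. We have not tested it numerically, and parametric versions are likely to be more practical. We also do not determine the optimal constant for a small fixed number of stages, or the order of the rate when $d(\delta)=\infty$, where Theorem 6 shows only that it is of larger order than $1/\Lambda^2$. Problems with only a few good systems fall outside Assumption 2 and need a different analysis.

## REFERENCES

Agarwal, A., S. Agarwal, S. Assadi, and S. Khanna. 2017. "Learning with Limited Rounds of Adaptivity: Coin Tossing, Multi-Armed Bandits, and Ranking from Pairwise Comparisons". In *Conference on Learning Theory*, 39–75.

Audibert, J.-Y., S. Bubeck, and R. Munos. 2010. "Best Arm Identification in Multi-Armed Bandits". In *Conference on Learning Theory*.

Barrier, A., A. Garivier, and G. Stoltz. 2023. "On Best-Arm Identification with a Fixed Budget in Non-Parametric Multi-Armed Bandits". In *Algorithmic Learning Theory*. arXiv:2210.00895.

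Cover, T. M. and J. A. Thomas. 2006. *Elements of Information Theory*. 2nd ed. Wiley.

Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Conference on Learning Theory*.

Glynn, P. and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *2004 Winter Simulation Conference (WSC)*, 577–585.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Gong, X.-Y. and M. Sellke. 2023. "Asymptotically Optimal Pure Exploration for Infinite-Armed Bandits". arXiv:2306.01995.

Grossman, O. and D. Moshkovitz. 2020. "Amplification and Derandomization without Slowdown". *SIAM Journal on Computing* 49(5):959–998.

Karnin, Z., T. Koren, and O. Somekh. 2013. "Almost Optimal Exploration in Multi-Armed Bandits". In *International Conference on Machine Learning*.

Khair, M. and J. Komiyama. 2026. "Rethinking Successive Rejects Algorithms". arXiv:2610.22051.

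Kim, T. and D. J. Eckman. 2024. "Rate-Optimal Budget Allocation for the Probability of Good Selection". In *2024 Winter Simulation Conference (WSC)*.

Li, Z. and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Tenenbaum, J. B., V. de Silva, and J. C. Langford. 2000. "A Global Geometric Framework for Nonlinear Dimensionality Reduction". *Science* 290(5500):2319–2323.

Tuynman, A. and R. Degenne. 2025. "The Batch Complexity of Bandit Pure Exploration". arXiv:2502.01425.

Zhao, Y., C. J. Stephens, C. Szepesvári, and K.-S. Jun. 2023. "Revisiting Simple Regret: Fast Rates for Returning a Good Arm". In *International Conference on Machine Learning*. arXiv:2210.16913.
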